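\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\mc}{\mathcal}
\newcommand{\msa}{\widehat\mu}
\newcommand{\covsa}{\widehat\Sigma}
\newcommand{\risk}{\mc R}
\newcommand{\relaxed}{\overline{\mc R}}
\DeclareMathOperator{\Tr}{Tr}

\title[The Logarithmic Price of Short Options]{The Logarithmic Price of Short Options in Mean-Covariance Robust Risk Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately the worst-case risk of a portfolio with $m$ short option positions can be computed under mean-covariance ambiguity. For the expectation, the conditional value-at-risk and their finite mixtures, one semidefinite program gives a safe estimate of the risk premium that is accurate to a factor $O(\log m)$, over any Gelbrich or Chebyshev ambiguity set. The same program can be used to select portfolios. Under the gap exponential time hypothesis, no polynomial-time algorithm achieves a factor $o(\log m)$, even if the moments are known exactly and every option is a call on a single asset. Under the same hypothesis, the value-at-risk cannot be approximated to any factor $m^{o(1)}$, although for long option positions its worst case is tractable and equals that of the conditional value-at-risk.
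\end{abstract}

\maketitle

\section{Introduction}

A bank that sells options is exposed to large moves of the underlying assets, whose joint probabilities are hard to estimate. A cautious way to measure its risk is to take the worst case over all return distributions that are compatible with an estimated mean and covariance matrix. For the expected payoff of a single option, this worst case was found in closed form by Scarf~\cite{scarf} and Lo~\cite{lo}. For a portfolio of options, one cannot simply add these bounds, because different options are hurt by different distributions. The same difficulty arises for the expected lost sales of a newsvendor who stocks several products with correlated demands.

Nguyen, Shafiee, Filipovi\'c and Kuhn~\cite{nsfk} develop a general theory of such worst-case risks, in which the moments themselves range over a ball in the Gelbrich distance. They obtain the resulting \emph{Gelbrich risk} in closed form for linear portfolios. Extending~\cite{zkr}, they also show that the Gelbrich value-at-risk (VaR) and conditional value-at-risk (CVaR) of a portfolio with \emph{long} option positions coincide and can be computed by semidefinite programming. Short positions enter their polynomial-size models only through a quadratic approximation of the payoff. With the exact payoffs of $m$ short options, their reformulation needs $2^m$ matrix inequalities, and problems of this kind are NP-hard even for known moments~\cite{bdnt,hkwz}. This leaves open how much accuracy must be sacrificed for tractability.

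In this paper we answer that question up to a constant factor. We measure accuracy relative to the \emph{risk premium}, which is the Gelbrich risk minus the loss at the estimated mean. Our first result is that a semidefinite relaxation overestimates the risk premium by a factor of at most $O(\log\min\{m,n\})$, where $n$ is the number of risk factors. The bound is uniform over all strikes, position sizes, covariance matrices and radii, and over all spectral risk measures with a piecewise constant spectrum. If all strikes lie within a bounded number of standard deviations of the mean, then the factor is constant.

Our second result is that the logarithm cannot be removed by any efficient method. Under the gap exponential time hypothesis (Gap-ETH), no polynomial-time algorithm attains a factor $o(\log m)$. This holds for each of the above risk measures and each radius. In particular, it holds for radius zero and the expectation, which is the multivariate version of Scarf's problem. Our third result separates VaR from CVaR. Under the same hypothesis, no polynomial-time algorithm approximates the VaR premium to a factor $m^{o(1)}$.

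The relaxation itself is not new in the case of the expectation with known moments. It belongs to the family that Natarajan and Teo~\cite{nt} derive from the Boolean quadric polytope, following the completely positive formulations of~\cite{ntz}; see~\cite{upn} for recent work in this line. An alternative based on quadratic decision rules appears in~\cite{hkwz}. We are not aware of an earlier logarithmic guarantee for any of these methods, or of an inapproximability result with a growing factor. The closest guarantees we know are Nesterov's $\pi/2$ theorem~\cite{nesterov}, whose Gaussian rounding is suited to at-the-money options, and the polylogarithmic approximation of positive semidefinite quadratic ratio problems in~\cite{bcmv}. Our analysis combines Gaussian rounding at many scales with the almost-orthogonality argument of Cotlar and Stein~\cite[Chapter~VII]{stein}.

The lower bounds draw on several ideas from complexity theory. Encoding assignments as product tensors in order to prove hardness of norm computations goes back to~\cite{bbhksz,hm}. Applying an entropic uncertainty relation one tensor factor at a time is an idea of~\cite{dfrss}. Superimposing many scales to create a logarithmic gap is familiar from the unique coverage problem~\cite{dfhs}. Known moments pose an additional obstacle, since the reduction must write down the covariance matrix of a distribution that encodes an unknown satisfying assignment. We overcome it by secret sharing in the style of private circuits~\cite{isw}. Local simulation serves a similar purpose in~\cite{bg}.

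Section~\ref{sec:statement} describes the model. Section~\ref{sec:upper} presents the relaxation and its guarantees, and Section~\ref{sec:lower} presents the lower bounds. The proofs are collected in the appendix.

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean and the spectral norm, $t_+=\max\{t,0\}$, and $\mathbb S^n$ ($\mathbb S^n_+$) for the symmetric (positive semidefinite) $n\times n$ matrices. The $j$th standard basis vector is $e_j$, the field with $M$ elements is $\F_M$, and $\mc N(\mu,\Sigma)$ is the Gaussian distribution. All logarithms have base~2.

\section{Problem Statement}\label{sec:statement}

\subsection{Ambiguity Sets and Risk Measures}

Let $\xi\in\R^n$ be a vector of risk factors with estimated mean $\msa$ and estimated covariance matrix $\covsa\in\mathbb S^n_+$.

\begin{definition}[Gelbrich ambiguity set \cite{nsfk}]
For $\rho\ge0$, the set $\mc G_\rho(\msa,\covsa)$ consists of all distributions on $\R^n$ whose mean $\mu$ and covariance matrix $\Sigma$ satisfy
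\[
\|\mu-\msa\|^2+\Tr\big[\Sigma+\covsa-2(\covsa^{1/2}\Sigma\covsa^{1/2})^{1/2}\big]\le\rho^2 .
\]
\end{definition}

The left-hand side is the square of a metric on mean-covariance pairs. For $\rho=0$ we obtain the Chebyshev ambiguity set. Throughout, we set $\zeta=\xi-\msa$. By~\cite[Lemma~1]{nsfk} and a Schur complement, a distribution belongs to $\mc G_\rho(\msa,\covsa)$ exactly if $(\EE[\zeta],\EE[\zeta\zeta^\top])$ belongs to
\begin{equation}\label{eq:V}
\mc V=\left\{(u,X):\ \exists Z\in\R^{n\times n},\ \ \Tr[X+\covsa-2Z]\le\rho^2,\ \
\begin{bmatrix}1&u^\top&0\\u&X&Z\\0&Z^\top&\covsa\end{bmatrix}\succeq0\right\}.
\end{equation}
This description shows that $(u,X)\in\mc V$ implies $(0,X)\in\mc V$.

\begin{definition}[Step spectral risk measure]
A step spectrum is a non-decreasing function $\psi:[0,1)\to\R_+$ with integral~$1$ that takes values $\psi_1,\dots,\psi_R$ on consecutive intervals of lengths $\omega_1,\dots,\omega_R>0$. It induces the risk measure $\risk_\QQ(\ell)=\int_0^1\psi(t)F^{-1}(t)\,\mathrm dt$, where $F^{-1}$ is the quantile function of $\ell(\xi)$ under $\QQ$.
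\end{definition}

These risk measures are the finite mixtures of CVaRs and the expectation. The Hardy--Littlewood rearrangement inequality gives
\begin{equation}\label{eq:coupling}
\risk_\QQ(\ell)=\max\ \EE[\psi_J\,\ell(\xi)],
\end{equation}
where the maximum runs over all joint distributions of $(\xi,J)$ such that $\xi\sim\QQ$ and $J=r$ with probability $\omega_r$. We also consider the VaR at level $\beta\in(0,1)$, for which $\risk_\QQ(\ell)=\inf\{\tau:\QQ[\ell(\xi)\le\tau]\ge1-\beta\}$. In either case the Gelbrich risk is
\[
\risk_{\mc G}(\ell)=\sup_{\QQ\in\mc G_\rho(\msa,\covsa)}\risk_\QQ(\ell).
\]

\subsection{Short Option Portfolios}

Consider arbitrary positions in the underlying assets together with short positions in $m$ European calls or puts on assets or baskets. By the parity relation $t_+=t+(-t)_+$, an option that is in the money at $\msa$ equals an affine function plus an option that is out of the money. The loss therefore has the following form, with $(c,g,w)$ depending linearly on the holdings.

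\begin{definition}[Short option loss and risk premium]
A short option loss is a function
\begin{equation}\label{eq:loss}
\ell(\xi)=c+g^\top\zeta+\sum_{j=1}^m w_j\,(a_j^\top\zeta-\kappa_j)_+
\end{equation}
with $c\in\R$, $g,a_j\in\R^n$ and $w_j,\kappa_j\ge0$. Its risk premium is $\Pi(\ell)=\risk_{\mc G}(\ell)-\ell(\msa)=\risk_{\mc G}(\ell)-c$.
\end{definition}

The premium is the part of the risk that is caused by uncertainty. Unlike the risk itself, it is unaffected by cash positions, so relative errors are meaningful. An algorithm \emph{approximates the premium to a factor} $\Gamma$ if, on rational input, it returns a number between $\Pi(\ell)$ and $\Gamma\,\Pi(\ell)$.

\section{Semidefinite Approximation of the Gelbrich Risk}\label{sec:upper}

Fix a step spectrum. Let $y\in\{0,1\}^m$ indicate which options are exercised. The objective in~\eqref{eq:coupling} is linear in the second moment matrices of $(1,\zeta,y)$ conditional on $J=r$. Keeping only a few necessary conditions on these matrices yields the semidefinite program
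\begin{equation}\label{eq:sdp}
\relaxed(\ell)=\left\{
\begin{array}{cl}
\max&\displaystyle c+\sum_{r=1}^R\omega_r\psi_r\Big(g^\top u_r+\sum_{j=1}^m w_j\big(a_j^\top Y_re_j-\kappa_jp_{r,j}\big)\Big)\\[3ex]
\text{s.t.}&\begin{bmatrix}1&u_r^\top&p_r^\top\\u_r&X_r&Y_r\\p_r&Y_r^\top&C_r\end{bmatrix}\in\mathbb S_+^{1+n+m}\quad\forall r\\[4ex]
&C_{r,jj}=p_{r,j},\quad 0\le C_{r,ij}\le p_{r,j}\quad\forall r,\ \forall j,\ \forall i\ne j\\[1ex]
&\big(\sum_r\omega_ru_r,\ \sum_r\omega_rX_r\big)\in\mc V.
\end{array}\right.
\end{equation}
A feasible point need not come from any distribution. Nevertheless, one distribution realizes a logarithmic fraction of the payoff that the point claims for each option.

\begin{proposition}[Simultaneous rounding]\label{prop:round}
Set $\nu=\min\{m,n^2\}$. For every feasible point of~\eqref{eq:sdp} and every $r$, there is a mixture of centered Gaussian distributions with covariance matrix $X_r$ under which
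\[
\EE\big[(a_j^\top\zeta-\kappa_j)_+\big]\ge\frac{a_j^\top Y_re_j-\kappa_jp_{r,j}}{2\pi(20+8\log\nu)}\qquad\forall j=1,\dots,m.
\]
\end{proposition}

The mixture has one component for each order of magnitude of the exercise probabilities $p_{r,j}$. There may be as many as $m$ components, and they compete for the same covariance matrix. The inequalities $0\le C_{r,ij}\le p_{r,j}$ force distant orders of magnitude to use almost orthogonal parts of it, so each component competes with only logarithmically many others. This leads to our first main result.

\begin{theorem}[Accuracy of the relaxation]\label{thm:upper}
For every step spectral risk measure, Gelbrich ambiguity set and short option loss, we have
\[
\ell(\msa)+\Pi(\ell)=\risk_{\mc G}(\ell)\le\relaxed(\ell)\le\ell(\msa)+\Gamma\,\Pi(\ell)
\]
for either of the following choices of $\Gamma$.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma=127+51\log\min\{m,n^2\}$.
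\item $\Gamma=27+26\log\chi$, provided that $\chi\ge1$ and $\kappa_j\le\chi\,(a_j^\top\covsa a_j)^{1/2}$ for all $j$.
\end{enumerate}
\end{theorem}

The constants are large, and we have not optimized them. The theorem identifies the order of growth of the error and is not meant as a numerical error estimate.

\begin{remark}[Adding univariate bounds]
Let $n=1$, $\msa=0$, $\covsa=1$, $\rho=0$ and $\ell(\xi)=\sum_{j=1}^m2^j(\xi-2^j)_+$. As $\ell(\xi)\le2\xi^2$, the worst-case expected loss is at most~$2$. The sum of Scarf's bounds for the individual options is $\sum_j2^{j-1}(\sqrt{4^j+1}-2^j)\ge m/5$. Treating the options separately can thus cost a factor linear in~$m$.
\end{remark}

The feasible set of~\eqref{eq:sdp} does not depend on the holdings. The relaxation is therefore convex in them and can be minimized.

\begin{corollary}[Evaluation and portfolio selection]\label{cor:opt}
Suppose that $\covsa\succ0$ or $\rho=0$, and let $\Gamma$ be as in Theorem~\ref{thm:upper}. Then the premium can be approximated to a factor $2\Gamma$ in polynomial time. If $\mc L$ consists of the losses~\eqref{eq:loss} with $(c,g,w)$ in a non-empty polytope, then minimizing $\relaxed$ over $\mc L$ is a semidefinite program of polynomial size, and every minimizer $\ell^\star$ satisfies
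\[
\risk_{\mc G}(\ell^\star)\le\inf_{\ell\in\mc L}\big\{\ell(\msa)+\Gamma\,\Pi(\ell)\big\}.
\]
\end{corollary}

\section{Hardness of Approximating the Gelbrich Risk}\label{sec:lower}

One might hope to remove the logarithm by adding constraints to~\eqref{eq:sdp} or by using a different method. We now rule this out, conditional on the following hypothesis of Dinur~\cite{dinur} and of Manurangsi and Raghavendra~\cite{mr}.

\begin{hypothesis}[Gap-ETH]\label{hyp}
There are constants $c_0,\varepsilon_0,D_0>0$ with the following property. Consider 3-CNF formulas in $N$ variables, each of which occurs at most $D_0$ times. No algorithm with running time $O(2^{c_0N})$ distinguishes satisfiable formulas (yes-instances) from formulas in which every assignment violates at least $\varepsilon_0N$ clauses (no-instances).
\end{hypothesis}

The hypothesis is usually stated for formulas with $O(N)$ clauses. The bound on occurrences then follows from the linear-size reduction in~\cite{py}.

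\begin{theorem}[Optimality of the logarithmic factor]\label{thm:lower}
Assume Gap-ETH, and fix any step spectrum and any radius $\rho\ge0$. No polynomial-time algorithm approximates the premium of short option losses to a factor $o(\log m)$, even if $\covsa\succ0$ and $n\le m\le n^8$. For $\rho=0$, such an approximation is also impossible for the losses $\ell(\xi)=\sum_{j=1}^mw_j(\xi_j-\kappa_j)_+$ with $n=m$, $\msa=0$ and $\covsa\succeq0$.
\end{theorem}

Thus the guarantee of Theorem~\ref{thm:upper}(i) has the best possible order both in the number of options and in the number of risk factors. For long option positions, the Gelbrich VaR and CVaR are the same number~\cite[Theorems~7 and~8]{nsfk}. For short positions, even their approximability differs.

\begin{theorem}[Inapproximability of the Gelbrich VaR]\label{thm:var}
Assume Gap-ETH, and fix any level $\beta\in(0,1)$ and any radius $\rho\ge0$. For no function $\varphi$ with $\varphi(m)\to0$ can the VaR premium of short option losses be approximated to a factor $m^{\varphi(m)}$ in polynomial time.
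\end{theorem}

Both theorems rest on the following unconditional reduction. It produces baskets $b_1,\dots,b_M$. In a yes-instance, there are scenarios that move exactly $K$ baskets, all by the same amount, and these scenarios can be mixed to a known covariance matrix. In a no-instance, every scenario spreads its effect over exponentially more baskets.

\begin{proposition}[Concentrated versus diffuse scenarios]\label{prop:gap}
There are constants $W\in\mathbb N$ and $C$, depending only on $\varepsilon_0$ and $D_0$, such that for every multiple $k$ of $W$ there are rational $\eta,\gamma\in(0,1]$ with the following property. Given a yes- or no-instance with $N$ sufficiently large, one can compute in time $2^{CN/k}$ an even integer $P\ge N/k^2$, the numbers
\[
n=2^{2kP},\qquad M=2^{(2k+1)P},\qquad K=2^{(k+1)P},
\]
rational vectors $b_1,\dots,b_M\in\R^n$ with $\sum_ob_ob_o^\top\preceq I$, and a rational $\Sigma\in\mathbb S^n_+$ with trace~$1$, such that the following hold.
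\begin{enumerate}[label=(\roman*)]
\item For a yes-instance there is a random unit vector $v$ with mean~$0$ and covariance matrix~$\Sigma$ such that, almost surely, $(b_o^\top v)^2=1/K$ for $K$ indices $o$ and $b_o^\top v=0$ for all others.
\item For a no-instance, $\sum_o|b_o^\top v|^{2+2\gamma}\le(2^{\eta P}K)^{-\gamma}\|v\|^{2+2\gamma}$ for all $v\in\R^n$.
\end{enumerate}
\end{proposition}

For Theorem~\ref{thm:var} it suffices to sell options on these baskets. For the expectation this does not work, because a diffuse scenario can trigger the options if it is scaled up and made rare. We therefore sell options on signed sums of baskets, at logarithmically many levels of aggregation. A concentrated scenario is costly at all levels at once. A diffuse scenario is comparably costly at only a bounded number of levels, however it is scaled.

\begin{remark}[Structural information and Wasserstein balls]
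In the hard instances, $\msa=0$ and $\Tr[\covsa]=2$. The estimates for no-instances use only a bound on $\EE[\|\xi\|^2]$. If $\rho\ge2$, the estimates for yes-instances can be obtained from the Dirac distribution at a realization of~$v$. Hence, for $\rho\ge2$, both lower bounds persist under every non-empty structural ambiguity set of~\cite{nsfk}, as each contains all Dirac distributions. They also hold for the 2-Wasserstein ball of radius $\rho$ around any distribution with moments $(\msa,\covsa)$.
\end{remark}

\appendix

\section{Auxiliary Results}

\begin{lemma}[Almost orthogonal classes]\label{lem:cotlar}
Let at most $m$ unit vectors $v_j\in\R^d$ be divided into classes $\mc J_0,\mc J_1,\dots$ such that $(v_i^\top v_j)^2\le2^{1-|k-l|}$ for all $i\in\mc J_k$ and $j\in\mc J_l$. Let $F\in\R^{n\times d}$, $b_j=Fv_j$, $\nu=\min\{m,n^2\}$ and $\Lambda=20+8\log\nu$. Then there are matrices $U_k\in\mathbb S^n_+$ with
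\[
U_k\succeq b_jb_j^\top\quad\forall j\in\mc J_k\qquad\text{and}\qquad\sum_kU_k\preceq\Lambda FF^\top .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cotlar}]
We set $U_k=0$ for empty classes and ignore them from now on. Assume first that every class has at most $\nu$ elements. Define
\[
S_k=\sum_{j\in\mc J_k}v_jv_j^\top\qquad\text{and}\qquad T_k=2\big(I-(I+S_k)^{-1}\big).
\]
Then $0\preceq T_k\preceq2I$ and $T_k\preceq2S_k$. As matrix inversion reverses the semidefinite order, we also have $T_k\succeq2(I-(I+v_jv_j^\top)^{-1})=v_jv_j^\top$ for $j\in\mc J_k$. Moreover, $\|T_k^{1/2}T_l^{1/2}\|\le2$ and
\[
\|T_k^{1/2}T_l^{1/2}\|^2\le\Tr[T_kT_l]\le4\Tr[S_kS_l]\le4\nu^2\,2^{1-|k-l|}.
\]
The matrix $\sum_kT_k$ has the same norm as the symmetric block matrix with blocks $T_k^{1/2}T_l^{1/2}$. The latter norm is at most the largest row sum of the block norms. Splitting this sum at $|k-l|=h:=\lceil2\log\nu\rceil$ gives
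\[
\Big\|\sum_kT_k\Big\|\le2(2h+1)+4\sum_{i\ge0}2^{-i/2}\le\Lambda .
\]
The matrices $U_k=FT_kF^\top$ thus have the required properties.

For classes of arbitrary size, let $\mc K_k=\{U\in\mathbb S^n:U\succeq b_jb_j^\top\ \forall j\in\mc J_k\}$. The sum $\mc K=\sum_k\mc K_k$ is convex, and it is closed because its summands are closed subsets of $\mathbb S_+^n$. Suppose that $\Lambda FF^\top\notin\mc K$. By strict separation there are $Q\ne0$ and numbers $t_k<\inf_{U\in\mc K_k}\Tr[QU]$ with $\sum_kt_k\ge\Lambda\Tr[QFF^\top]$. We have $Q\succeq0$ because $\mc K+\mathbb S^n_+=\mc K$.

For each $k$, the half-space $\{U:\Tr[QU]\le t_k\}$ and the sets $\{U:U\succeq b_jb_j^\top\}$, $j\in\mc J_k$, have no common point. By Helly's theorem, some $n(n+1)/2+1$ or fewer of them have no common point, and the half-space must be among these. Hence $\mc J_k$ has a subclass with at most $\nu$ elements whose constraints already imply $\Tr[QU]>t_k$. Applying the first part to these subclasses gives
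$\sum_kt_k<\sum_k\Tr[QU_k]\le\Lambda\Tr[QFF^\top]$, a contradiction.
\end{proof}

A \emph{density matrix} is a positive semidefinite matrix $\tau$ with unit trace. Its entropy $S(\tau)=-\Tr[\tau\log\tau]$ is continuous and non-negative, and it vanishes exactly if $\tau$ has rank one. On a tensor product, the \emph{marginal} of $\tau$ on some of the factors is its partial trace over the others. The marginals of a unit vector $v$ are those of $vv^\top$. We write $H$ for the Shannon entropy and use the following known inequality.

\begin{lemma}[Entropic uncertainty relation \cite{berta,fl}]\label{lem:unc}
Let $(f_i)$ and $(h_j)$ be orthonormal bases of $\R^d$ with $(f_i^\top h_j)^2=1/d$ for all $i,j$. Then every density matrix $\tau$ satisfies
\[
H\big((f_i^\top\tau f_i)_i\big)+H\big((h_j^\top\tau h_j)_j\big)\ge\log d+S(\tau).
\]
\end{lemma}

\section{Proofs of Section~\ref{sec:upper}}

We repeatedly use that a standard Gaussian variable $G$ satisfies, for all $\sigma\ge0$,
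\begin{equation}\label{eq:gauss}
\EE[(\sigma G-\kappa)_+]\ge\EE[(\sigma G-\kappa)\mathbf 1_{G>0}]=\sigma/\sqrt{2\pi}-\kappa/2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Drop the index $r$ and write $\phi_j=a_j^\top Ye_j-\kappa_jp_j$. The matrix inequality in~\eqref{eq:sdp} implies $p_j\in[0,1]$. A Gram factorization yields a matrix $F$ and vectors $y_j$ with $FF^\top=X$, $Fy_j=Ye_j$ and $y_i^\top y_j=C_{ij}$. If $p_j=0$, then $y_j=0$ and $\phi_j=0$, so we may ignore $j$. Otherwise set $v_j=y_j/\sqrt{p_j}$ and $b_j=Fv_j$. Then $\|v_j\|=1$ and
\begin{equation}\label{eq:phi}
\phi_j=\sqrt{p_j}\,a_j^\top b_j-\kappa_jp_j,\qquad b_jb_j^\top\preceq X .
\end{equation}
Let $\mc J_k=\{j:2^{-k-1}<p_j\le2^{-k}\}$ for $k\ge0$. For $i\in\mc J_k$ and $j\in\mc J_l$, the linear constraints in~\eqref{eq:sdp} give
\[
(v_i^\top v_j)^2\le\frac{\min\{p_i,p_j\}^2}{p_ip_j}\le2^{1-|k-l|}.
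\]
Take $U_k$ and $\Lambda$ from Lemma~\ref{lem:cotlar}. For every non-empty class $k$, draw $\zeta$ from $\mc N(0,\pi2^kU_k)$ with probability $2^{-k}/(\pi\Lambda)$. These probabilities add up to less than~$1$, and the components contribute $\sum_kU_k/\Lambda\preceq X$ to the covariance matrix. With the remaining probability, draw $\zeta$ from a centered Gaussian distribution that completes the covariance matrix to $X$.

If $\phi_j\le0$, there is nothing to prove. Otherwise let $j\in\mc J_k$. In component $k$, the standard deviation of $a_j^\top\zeta$ is at least $\sqrt{\pi2^k}\,a_j^\top b_j$. By~\eqref{eq:gauss},
\begin{equation}\label{eq:round}
\EE[(a_j^\top\zeta-\kappa_j)_+]\ge\frac{2^{-k}}{2\pi\Lambda}\Big(\sqrt{2^{k+1}}\,a_j^\top b_j-\kappa_j\Big)\ge\frac{p_j}{2\pi\Lambda}\Big(\frac{a_j^\top b_j}{\sqrt{p_j}}-\kappa_j\Big)=\frac{\phi_j}{2\pi\Lambda},
\end{equation}
which is the claim.
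\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given $\QQ\in\mc G_\rho(\msa,\covsa)$, take an optimal coupling in~\eqref{eq:coupling} and set $y_j=\mathbf 1\{a_j^\top\zeta>\kappa_j\}$. The second moment matrices of $(1,\zeta,y)$ conditional on $J=r$ are feasible in~\eqref{eq:sdp}, with objective value $\risk_\QQ(\ell)$. Thus $\risk_{\mc G}(\ell)\le\relaxed(\ell)$.

For the upper bound, fix a feasible point, define $\phi_{r,j}$ as above, and abbreviate $\Pi=\Pi(\ell)$. Suppose that we choose a distribution of $\zeta$ conditional on each event $J=r$ so that the overall moments lie in $\mc V$. Then~\eqref{eq:coupling} gives
\begin{equation}\label{eq:test}
\Pi\ge\sum_r\omega_r\psi_r\,\EE\Big[g^\top\zeta+\sum_jw_j(a_j^\top\zeta-\kappa_j)_+\ \Big|\ J=r\Big].
\end{equation}
The choice $\mc N(u_r,X_r-u_ru_r^\top)$ shows that $\sum_r\omega_r\psi_rg^\top u_r\le\Pi$. Centered distributions with covariance matrices $X_r$ are admissible as well, by the observation after~\eqref{eq:V}. For these, the linear term in~\eqref{eq:test} vanishes; in particular, $\Pi\ge0$. Proposition~\ref{prop:round} thus gives
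\[
\sum_{r,j}\omega_r\psi_rw_j\phi_{r,j}\le2\pi(20+8\log\nu)\,\Pi.
\]
Adding the two estimates proves~(i).

For~(ii), consider first the pairs $(r,j)$ with $p_{r,j}>\chi^{-4}$. For each $r$ they occupy at most $\Lambda=1+4\log\chi$ classes. By~\eqref{eq:phi}, the construction leading to~\eqref{eq:round} applies to these pairs with this $\Lambda$ and with $U_k=X_r$. They therefore contribute at most $2\pi(1+4\log\chi)\Pi$ to the objective.

For all other pairs, \eqref{eq:phi} gives $\phi_{r,j}\le\chi^{-2}\sigma_{r,j}$, where $\sigma_{r,j}^2=a_j^\top X_ra_j$. The choice $\mc N(0,X_r)$ in~\eqref{eq:test}, together with~\eqref{eq:gauss}, yields
\[
\sum_{r,j}\omega_r\psi_rw_j\sigma_{r,j}\le\sqrt{2\pi}\Big(\Pi+\frac12\sum_jw_j\kappa_j\Big).
\]
Finally, independently of $J$, draw $\zeta$ from $\mc N(0,2\pi\chi^2\covsa)$ with probability $1/(2\pi\chi^2)$ and set $\zeta=0$ otherwise. By~\eqref{eq:gauss} and the assumption on the strikes, option $j$ then has expected payoff at least $\kappa_j/(4\pi\chi^2)$. Hence $\sum_jw_j\kappa_j\le4\pi\chi^2\Pi$. The remaining pairs thus contribute at most $\sqrt{2\pi}(1+2\pi)\Pi\le19\Pi$. As $1+2\pi(1+4\log\chi)+19\le27+26\log\chi$, this proves~(ii).
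\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
If $\rho=0$, we restrict $\zeta$ to the range of $\covsa$ by a rational change of variables and replace the last constraint of~\eqref{eq:sdp} by linear equations. We may thus assume that $\covsa\succ0$. Consider the point with $u_r=0$, $X_r=\covsa$, $Y_r=0$, $p_{r,j}=1/2$ and $C_{r,ij}=1/4$ for $i\ne j$. If $\rho>0$, add $Z=(1-t)\covsa$ with $0<t<1$ and $2t\Tr[\covsa]<\rho^2$. This point satisfies all inequalities strictly. The feasible set is bounded because $p_{r,j}\le1$ and $\sum_r\omega_r\Tr[X_r]\le(\rho+\Tr[\covsa]^{1/2})^2$.

After eliminating the equations, we therefore know inner and outer balls for the feasible set whose centers and radii have polynomial bit length. The ellipsoid method~\cite{gls} computes $\relaxed(\ell)$ to an additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$. If $w_j>0$ and $a_j\neq0$ for some $j$, then the tightness of Scarf's bound gives
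\[
\Pi(\ell)\ge\tfrac12w_j\big((\kappa_j^2+a_j^\top\covsa a_j)^{1/2}-\kappa_j\big),
\]
so polynomially many digits suffice for a factor $2\Gamma$. If there is no such $j$, the loss is affine, and~\cite[Theorem~5]{nsfk} gives the premium in closed form.

Strict feasibility also implies strong duality. The parameters $(c,g,w)$ enter the objective of~\eqref{eq:sdp} linearly, and so its dual is a semidefinite minimization problem jointly in these parameters and the multipliers. Finally, $\risk_{\mc G}(\ell^\star)\le\relaxed(\ell^\star)\le\relaxed(\ell)\le\ell(\msa)+\Gamma\Pi(\ell)$ for all $\ell\in\mc L$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

We first replace the formula by a constraint system whose solutions can be randomized so that certain correlations are computable without knowing any solution. We may assume that every clause has exactly three literals, with repetitions allowed.

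\begin{lemma}[Masking]\label{lem:mask}
There are constants $\varepsilon>0$ and $D,W\in\mathbb N$, depending only on $\varepsilon_0$ and $D_0$, and a polynomial-time map from formulas to systems of Boolean constraints, with the following properties. The bits of the system form at most $DN$ groups of at most $W$ bits. Every constraint involves at most $9$ bits, and every bit occurs in at most $D$ constraints. In addition:
\begin{enumerate}[label=(\roman*)]
\item For a no-instance, every assignment violates at least $\varepsilon N$ constraints.
\item Given the formula and a set $E$ that contains at most $18$ bits from each group, one can compute a rational number $\lambda(E)$ in polynomial time. For a yes-instance there is a random satisfying assignment $x$ with $\EE[(-1)^{\sum_{i\in E}x_i}]=\lambda(E)$ for all such $E$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
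All sums of bits are taken modulo~2. Let $s=128$. Each occurrence of a literal receives a group of $s$ bits indexed by $\mathbb Z_s$, called its \emph{shares}. Their sum is meant to be~$1$ exactly if the literal is false.

We check relations between these sums by parity constraints in the manner of Tseitin. A \emph{gadget} is a copy of the $6$-regular torus graph on $\mathbb Z_s^3$. It has a new bit on each edge, and these $W=3s^3$ bits form one group. Each vertex has a \emph{charge}, which is a function of the shares, and a constraint that the six incident bits sum to this charge. As the graph is connected, the constraints of a gadget are solvable in the edge bits exactly if its charges sum to~$0$. We use two kinds of gadgets.
\begin{itemize}
\item For a clause whose literals have shares $f,f',f''$, vertex $(i,j,l)$ has charge $f_if'_jf''_l$. The total charge vanishes exactly if one of the three literals is declared true.
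\item For two consecutive occurrences of a variable, with shares $f,f'$, vertex $(i,0,0)$ has charge $f_i+f_i'$, and all other vertices have charge~$0$. If the occurrences have opposite signs, we add~$1$ at the origin. The total charge vanishes exactly if the two occurrences are consistent.
\end{itemize}
The size bounds hold with $D=\max\{\lceil3D_0\rceil,s^2+2\}$.

For~(i), take any assignment of the bits and read off each variable from its first occurrence. If a clause is then violated, some constraint is violated in its own gadget or in a consistency gadget of one of its variables. Each constraint accounts in this way for at most $D_0$ clauses. We may thus take $\varepsilon=\varepsilon_0/D_0$.

For~(ii), fix a satisfying assignment of the formula. Independently for each occurrence, draw shares uniformly subject to their prescribed sum. Then, independently for each gadget, draw a uniformly random solution for its edge bits. Let $E'$ be the part of $E$ in one gadget. Given the shares, the edge bits are uniform on a coset of the cycle space, whose orthogonal complement consists of the cuts. If $E'$ is not a cut, its sum is unbiased, and we set $\lambda(E)=0$. If $E'$ is the edge boundary of a vertex set $U$, its sum equals the total charge of $U$.

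In the latter case, let $I_1,I_2,I_3\subseteq\mathbb Z_s$ collect the three coordinates of the endpoints of $E'$, so that $|I_t|\le36$. A plane on which coordinate $t$ has a fixed value outside $I_t$ is connected and contains no edge of $E'$. It therefore lies on one side of the cut. Such planes exist in all three directions, and planes of different directions intersect, so they all lie on the same side. Replacing $U$ by its complement if necessary, we get $U\subseteq I_1\times I_2\times I_3$. The charge of $U$ then involves at most $36$ shares of each occurrence.

Each occurrence takes part in at most three gadgets. If all parts $E'$ are cuts, then $\sum_{i\in E}x_i$ is consequently an explicit polynomial in at most $18+3\cdot36<s$ shares of each occurrence. These shares are independent and uniform, whichever satisfying assignment was used. Every nonlinear monomial involves the shares of only one clause. The expectation in~(ii) therefore factors over the clauses, and each factor is an average over at most $3s$ uniform bits. We define $\lambda(E)$ as this product, which can be computed from the formula alone.
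\end{proof}

Next we store $k^2$ bits in a vector of dimension only $2^{2k}$. Let $\mc Z=\F_2^k\times\F_2^k$ and $\mc H=\R^{\mc Z}$. For $A\in\F_2^{k\times k}$, let $\phi_A\in\mc H$ be $2^{-k/2}$ times the indicator of the graph $\{(x,Ax):x\in\F_2^k\}$. This is a unit vector. Define
\[
\mc W=\operatorname{span}\big\{\phi_A^{\otimes9}:A\in\F_2^{k\times k}\big\}\subseteq\mc H^{\otimes9}.
\]

\begin{lemma}[Rigidity]\label{lem:rigid}
For every $k$ there is $\delta\in(0,1]$ with the following property. If a density matrix on $\mc H^{\otimes9}$ has range in $\mc W$ and its nine marginals $\tau_t$ satisfy $S(\tau_t)<\delta$, then there is $A\in\F_2^{k\times k}$ with $\phi_A^\top\tau_t\phi_A\ge1-2^{-9k}/10$ for all $t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
By compactness, it suffices to show that if all nine marginals have rank one, then they all equal $\phi_A\phi_A^\top$ for one matrix $A$. In that case the density matrix projects onto a product vector in $\mc W$. As $\mc W$ consists of symmetric tensors, this vector has the form $u^{\otimes9}$. Every form of degree~$9$ that vanishes at all $\phi_A$ then vanishes at $u$. The same is true for forms of lower degree, as one sees by multiplying them by a power of a linear form that is non-zero at $u$. Hence, for all $z,z'\in\mc Z$ and $x\in\F_2^k$,
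\[
u(z)\big(u(z)-u(0)\big)=0,\qquad\sum_yu(x,y)=u(0),\qquad u(z)u(z')\big(u(z+z')-u(0)\big)=0 .
\]
By the first equation, $u(0)\ne0$ and $u/u(0)$ is the indicator of a set. By the second, this set is the graph of a function. By the third, the function is linear. Thus $u=\pm\phi_A$ for some $A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
\emph{Step 1: Construction.} Apply Lemma~\ref{lem:mask}, and let $k$ be a multiple of $W$. Let $B$ be the smallest even integer with $B\ge DNW^2/k^2$. Cut each of $B$ binary $k\times k$ matrices $A_1,\dots,A_B$ into tiles of size $W\times W$. Place each group of bits on the diagonal of its own tile, and call all other entries \emph{free}. Set $P=9B$. Then $P\le C_1N/k^2$ for large $N$, where $C_1=10DW^2$.

We identify $\R^n$ with $\mc H^{\otimes P}$. Its factors are labeled $(i,t)$ with $i\le B$ and $t\le9$, and its coordinates are indexed by $z\in\mc Z^P$. Let $V$ be the subspace of all $v$ that satisfy the following linear conditions.
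\begin{enumerate}[label=(\alph*)]
\item For each $i$, the vector $v$ lies in the tensor product of $\mc W$, placed on the factors $(i,1),\dots,(i,9)$, with the remaining factors.
\item Consider a constraint on $h\le9$ bits whose $t$th bit is entry $(r_t,s_t)$ of $A_{i_t}$. Then $v(z)=0$ whenever $z_{(i_t,t)}=(e_{s_t},y_t)$ for all $t\le h$ and the values $(y_t)_{r_t}$ violate the constraint.
\end{enumerate}

Let $\mc F\subset\mc H$ consist of the standard basis vectors and the Walsh basis vectors $2^{-k}((-1)^{z^\top z'})_{z'\in\mc Z}$, $z\in\mc Z$, all multiplied by $2^{-1/2}$. Then $\sum_{f\in\mc F}ff^\top=I$. Let $f_1,\dots,f_M$ be the $P$-fold tensor products of elements of $\mc F$. They are rational because $P$ is even. Define $b_o$ as the orthogonal projection of $f_o$ onto $V$. Then $\sum_ob_ob_o^\top\preceq I$. As $V$ is a rational subspace, the $b_o$ are rational and computable in time polynomial in $M\le2^{3C_1N/k}$.

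\emph{Step 2: Yes-instances.} Fill the matrices with the random assignment of Lemma~\ref{lem:mask}(ii), and fill the free entries with independent uniform bits. Let $v=\pm\bigotimes_i\phi_{A_i}^{\otimes9}$ with an independent uniform sign. Then $v\in V$, $\|v\|=1$ and $\EE[v]=0$. The graph of $A$ is a $k$-dimensional subspace of $\mc Z$, and the Walsh transform of $\phi_A$ is $2^{-k/2}$ times the indicator of its orthogonal complement. Therefore $(f^\top\phi_A)^2$ equals $2^{-k-1}$ for $2^{k+1}$ elements $f\in\mc F$ and vanishes for the others. Taking tensor products shows that $b_o^\top v=f_o^\top v$ has the form claimed in~(i).

It remains to compute $\Sigma=\EE[vv^\top]$. Its entry $(z,z')$ is $2^{-kP}$ times the probability that $2P$ equations of the form $A_ix=y$ hold, $18$ for each matrix. Expand the indicator of each equation as
\[
\mathbf 1\{A_ix=y\}=2^{-k}\sum_{u\in\F_2^k}(-1)^{u^\top(A_ix+y)}.
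\]
The entry becomes an explicit linear combination of $2^{2kP}=n$ terms $\EE[(-1)^{\sum_i\langle Q_i,A_i\rangle}]$, where each $Q_i\in\F_2^{k\times k}$ has rank at most~$18$. If some $Q_i$ is non-zero at a free entry, the term vanishes. Otherwise every tile of every $Q_i$ is a diagonal matrix of rank at most $18$ and so has at most $18$ non-zero entries. The term is then one of the numbers $\lambda(E)$.

This procedure takes time polynomial in $n$ and can be run on any instance. If its output is not a positive semidefinite matrix with unit trace, the formula is a no-instance, and we set $\Sigma=I/n$.

\emph{Step 3: In a no-instance, some factor has positive entropy.} For a set $T$ of factors, call a unit vector in $\mc H^{\otimes T}$ \emph{admissible} if it satisfies all conditions (a) and (b) that involve only factors in $T$. Let $\theta=\min\{1,\varepsilon/(C_1D)\}$. We claim that if $P-|T|<\theta P$, then every admissible vector has a marginal $\tau$ on a single factor with $S(\tau)\ge\delta$.

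Suppose not. Call $i$ \emph{intact} if all nine factors $(i,t)$ belong to $T$. For intact $i$, take the matrix $A_i$ provided by Lemma~\ref{lem:rigid}, and choose the other matrices arbitrarily. Fewer than $\theta Pk^2D\le\varepsilon N$ constraints involve a matrix that is not intact. By Lemma~\ref{lem:mask}(i), some violated constraint therefore involves only intact matrices.

In the notation of~(b), let $\bar\tau$ be the marginal on the factors $(i_t,t)$, $t\le h$, and let $\Phi=\bigotimes_{t\le h}\phi_{A_{i_t}}$. The union bound for commuting projections gives
\[
\Phi^\top\bar\tau\,\Phi\ge1-9\cdot2^{-9k}/10 .
\]
On the other hand, the square of the coordinate of $\Phi$ at $(e_{s_t},A_{i_t}e_{s_t})_{t\le h}$ is $2^{-hk}\ge2^{-9k}$. By~(b), every vector in the range of $\bar\tau$ vanishes at this coordinate. Hence $\Phi^\top\bar\tau\,\Phi\le1-2^{-9k}$. This contradiction proves the claim.

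\emph{Step 4: The moment bound.} For a density matrix $\tau$ on $\mc H$, let $p_\tau(f)=f^\top\tau f$. This is a probability distribution on $\mc F$, and Lemma~\ref{lem:unc} with $d=2^{2k}$ gives
\[
H(p_\tau)\ge k+1+S(\tau)/2 .
\]
Fix a rational $\eta\in(0,\theta\delta/4]$. As $\gamma\downarrow0$, the R\'enyi entropy $-\gamma^{-1}\log\sum_fp(f)^{1+\gamma}$ increases to $H(p)$. By Dini's theorem, the convergence is uniform in $p$. Thus there is a rational $\gamma\in(0,1]$, independent of $N$, such that
\begin{equation}\label{eq:renyi}
\sum_{f\in\mc F}p_\tau(f)^{1+\gamma}\le2^{-\gamma(k+1-\eta+S(\tau)/2)}\qquad\text{for all }\tau.
\end{equation}

For an admissible $v\in\mc H^{\otimes T}$, let $\Psi(v)$ be the sum of $|f^\top v|^{2+2\gamma}$ over all $|T|$-fold tensor products $f$ of elements of $\mc F$. For $T=\emptyset$ this sum is~$1$. Choose any factor in $T$, and let $\tau$ be the marginal of $v$ on it. Contracting this factor with $f\in\mc F$ gives a vector of squared norm $p_\tau(f)$. If $p_\tau(f)>0$, its normalization $v_f$ is admissible for the remaining factors, because contraction preserves every condition that does not involve the contracted factor. Moreover,
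\[
\Psi(v)=\sum_{f:\,p_\tau(f)>0}p_\tau(f)^{1+\gamma}\,\Psi(v_f)\le2^{-\gamma(k+1-\eta+S(\tau)/2)}\max_f\Psi(v_f)
\]
by~\eqref{eq:renyi}. We apply this inequality $P$ times, starting from a unit vector $v\in V$ and passing each time to a maximizing $v_f$. In each of the first $\lceil\theta P\rceil$ rounds, Step~3 lets us choose a factor with $S(\tau)\ge\delta$. In the other rounds we use $S(\tau)\ge0$. This gives
\[
\Psi(v)\le2^{-\gamma P(k+1-\eta+\theta\delta/2)}\le(2^{\eta P}K)^{-\gamma}.
\]
For arbitrary $v\in\R^n$ we have $b_o^\top v=f_o^\top v'$, where $v'$ is the projection of $v$ onto $V$. Assertion~(ii) now follows from homogeneity and $\|v'\|\le\|v\|$.
\end{proof}

The proofs of Theorems~\ref{thm:lower} and~\ref{thm:var} use the same ambiguity set. Given the output of Proposition~\ref{prop:gap}, set
\[
\msa=0,\qquad\covsa=\Sigma+I/n,\qquad\kappa=1/(2\sqrt K).
\]
The strike $\kappa$ is rational because $P$ is even. As $\Tr[\covsa]=2$, the triangle inequality for the Gelbrich distance gives
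\begin{equation}\label{eq:second}
\EE_\QQ[\|\xi\|^2]\le\bar\rho^{\,2}:=(\rho+\sqrt2)^2\qquad\forall\QQ\in\mc G_\rho(0,\covsa).
\end{equation}
For a yes-instance and $\alpha\in(0,1)$, let $\QQ_\alpha$ draw the random vector of Proposition~\ref{prop:gap}(i) with probability $1-\alpha$ and a sample of $\mc N(0,\Sigma+I/(\alpha n))$ with probability $\alpha$. Then $\QQ_\alpha\in\mc G_0(0,\covsa)\subseteq\mc G_\rho(0,\covsa)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\lfloor\eta P/2\rfloor$ and $q_t=2^{-t}/K$ for $t=1,\dots,L$. Identify the indices $o$ with the elements of $\F_M$. As $q_tM/2$ is an integer, we can fix a map $s_t:\F_M\to\{-1,0,1\}$ that takes each of the values $\pm1$ on a fraction $q_t/2$ of the field. For a uniformly random polynomial $h$ of degree at most~$3$ over $\F_M$, the variables $s_t(h(o))$ are $4$-wise independent. Define
\[
Y_t(x)=\sum_os_t(h(o))\,x_o\qquad\text{and}\qquad\ell(\xi)=\sum_{t=1}^L\frac1{q_t}\,\EE_h\Big[\big(Y_t\big((b_o^\top\xi)_o\big)-\kappa\big)_+\Big].
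\]
This is a short option loss with $\ell\ge0$, $\ell(0)=0$ and $m=LM^4$ options. For large $N$ we have $n\le m\le M^5\le n^8$.

Consider a yes-instance, a realization of $v$, and $x_o=b_o^\top v$. Fix $o$ in the support of $x$. By pairwise independence, the event that $s_t(h(o))$ equals the sign of $x_o$ while $s_t\circ h$ vanishes on the rest of the support has probability at least $\frac12q_t(1-Kq_t)\ge q_t/4$. These $K$ events are disjoint, and on each of them $Y_t(x)=2\kappa$. Thus $\ell(v)\ge LK\kappa/4=L\sqrt K/8$. A spectral risk measure dominates the expectation, and so $\QQ_{1/2}$ shows that
\begin{equation}\label{eq:yes}
\Pi(\ell)\ge L\sqrt K/16 .
\end{equation}

Consider now a no-instance and any $\xi$ with norm $r>0$. The vector $x=(b_o^\top\xi)_o$ has norm at most $r$. Write $x=x'+x''$, where $x''$ retains the entries with $x_o^2>q_Lr^2$ and $x'$ the others. Proposition~\ref{prop:gap}(ii) gives
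\[
\|x''\|^2\le(q_Lr^2)^{-\gamma}\sum_o|x_o|^{2+2\gamma}\le2^{\gamma(L-\eta P)}r^2\le2^{-\gamma L}r^2 .
\]
By $4$-wise independence, $\EE_h[Y_t(x'')^2]=q_t\|x''\|^2$ and $\EE_h[Y_t(x')^2]\le q_tr^2$, while
\[
\EE_h[Y_t(x')^4]\le3q_t^2r^4+q_t\sum_o(x_o')^4\le3q_t^2r^4+q_tq_Lr^4\le4q_t^2r^4 .
\]
We combine these bounds with the elementary inequalities
\[
(y'+y''-\kappa)_+\le\big(|y'|-\tfrac\kappa2\big)_++\big(|y''|-\tfrac\kappa2\big)_+,\qquad\big(|y|-\tfrac\kappa2\big)_+\le\min\Big\{|y|,\frac{y^2}{2\kappa},\frac{y^4}{\kappa^3}\Big\}.
\]
With $u_t=r\sqrt{q_t}/\kappa$, the result is
\[
\ell(\xi)\le\frac{r^2}{\kappa}\Big(\sum_{t=1}^L\min\{4u_t^2,1/u_t\}+\frac L2\,2^{-\gamma L}\Big).
\]
The $u_t$ form a geometric sequence with ratio $2^{-1/2}$. The terms with $u_t\le1$ thus add up to at most~$8$, and those with $u_t>1$ to at most~$4$. For large $N$ we also have $L2^{-\gamma L}\le1$. Hence $\ell(\xi)\le25\sqrt K\|\xi\|^2$ for all $\xi$. As $\ell\ge0$, \eqref{eq:coupling} and~\eqref{eq:second} yield
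\begin{equation}\label{eq:no}
\Pi(\ell)\le25\,\psi_R\,\bar\rho^{\,2}\sqrt K .
\end{equation}

Since $\log m\le5(2k+1)P$, the ratio of the bounds~\eqref{eq:yes} and~\eqref{eq:no} is at least $c_k\log m$ for large $N$, where $c_k>0$ does not depend on $N$. For every fixed $k$, an approximation to a factor $o(\log m)$ therefore distinguishes yes-instances from no-instances once $N$ is large. If it runs in polynomial time, the whole procedure takes time $2^{C'N/k}$ for large $N$, with $C'$ independent of $k$. Choosing $k>C'/c_0$ contradicts Hypothesis~\ref{hyp}.

Finally, let $\rho=0$, and let $G\in\R^{m\times n}$ have the baskets underlying the options as its rows. In terms of the risk factors $\xi'=G\xi$, which have mean~$0$ and covariance matrix $G\covsa G^\top$, the loss is $\sum_jw_j(\xi'_j-\kappa)_+$. The bound~\eqref{eq:yes} carries over by taking the image of $\QQ_{1/2}$. Conversely, every centered $\xi'$ with this covariance matrix equals $G\xi$ almost surely for $\xi=\covsa G^\top(G\covsa G^\top)^\dagger\xi'$, where $\dagger$ denotes the pseudoinverse. This $\xi$ satisfies $\EE[\xi\xi^\top]\preceq\covsa$, so~\eqref{eq:second} and~\eqref{eq:no} carry over as well.
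\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $\ell(\xi)=\sum_o(|b_o^\top\xi|-\kappa)_+$. This is a short option loss with $m=2M$ options and $\ell(0)=0$.

For a yes-instance, $\ell(v)=K\kappa=\sqrt K/2$ almost surely. Under $\QQ_\alpha$ with $\alpha=(1-\beta)/2$, the loss takes this value with probability greater than $\beta$. Thus $\Pi(\ell)\ge\sqrt K/2$.

For a no-instance, the inequality $(|y|-\kappa)_+\le|y|^{2+2\gamma}/\kappa^{1+2\gamma}$ and Proposition~\ref{prop:gap}(ii) give
\[
\ell(\xi)\le8\sqrt K\,2^{-\gamma\eta P}\|\xi\|^{2+2\gamma}\qquad\forall\xi\in\R^n.
\]
By~\eqref{eq:second} and Markov's inequality, $\|\xi\|^2\le\bar\rho^{\,2}/\beta$ holds with probability at least $1-\beta$ under every distribution in the ambiguity set. Hence $\Pi(\ell)\le8\sqrt K\,2^{-\gamma\eta P}\bar\rho^{\,4}/\beta^2$.

For fixed $k$ and large $N$, the ratio of the two bounds is at least $m^{c_k'}$ for some $c_k'>0$. It therefore eventually exceeds $m^{\varphi(m)}$. As in the proof of Theorem~\ref{thm:lower}, a polynomial-time approximation to this factor would contradict Hypothesis~\ref{hyp} for sufficiently large~$k$.
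\end{proof}

\end{document}
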